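# Phylogenetic mixtures without leaf labels: Generic identifiability from shuffled alignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permute each column of a sequence alignment independently at random, so that only the number of species in each state survives. For $r\ge3$ states and almost every reversible rate matrix, we show that the distribution of these counts still determines the rate matrix and the unlabeled weighted tree, for every binary shape with $n\geq 3$ leaves and almost all branch lengths. The same holds for almost every mixture on up to $c_rn^{r-2}$ arbitrary shapes, and this order is optimal. The result fails for two states. When branch lengths are bounded below by a constant exceeding the Kesten–Stigum value, recovering most shapes requires $\exp(\Omega(n^{1/r}))$ sites.

## 1. Introduction

In a phylogenetic mixture, each site of an alignment evolves on one of several trees, and we are not told which. Mossel and Roch [14] showed that mixtures of a fixed number of large trees, with bounded branch lengths, can typically be reconstructed. Their typical mixture is drawn from a permutation-invariant measure, which has two ingredients:

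- *An unlabeled mixture.* This consists of tree shapes, branch lengths and mixing frequencies.
- *Random labels.* The species are assigned to the leaves of each tree uniformly at random. The assignment is then shared by all sites from that tree.

Their method follows pairs of species from site to site, so it needs the labels to stay fixed. We ask what is left if they do not.

- *Identifiability from shuffled alignments.* If the labels are drawn afresh at every site, does the distribution of the data determine the unlabeled mixture?

This distribution is the average of the Mossel–Roch mixture over its labels. Each site now reveals only its *census*, the number of leaves in each state. Such data also describe idealized pooled sequencing. Moreover, independent shuffling of columns is a classical way to remove phylogenetic signal in randomization tests [3, 9].

Here we show that, with at least three states and generic parameters, shuffling removes only the names of the leaves. The shapes, branch lengths, frequencies and rate matrix all remain identifiable. For DNA this holds for order $n^2$ trees at once. We also prove two limitations: two states are not enough, and, for sufficiently long branches, polynomially many sites are not enough.

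### 1.1. Related work

With labeled leaves, a single phylogeny is identifiable under mild conditions [6], while mixtures need not be [17]. Generic identifiability is known for large mixtures whose trees share suitable splits [10, 16]. These arguments, like those of [14], use the joint law of specified sets of leaves, which a census does not provide.

The census has been studied as a source of information about the root state of a known tree; see [13]. Recovering a tree from label-free data has been considered for other kinds of observations. Matsen and Evans [12] showed that several matrix spectra fail to identify almost all large binary trees. Closest in spirit to our question is that of Evans and Lanoue [8], who observe the lengths of the subtrees spanned by a random sequence of leaves. They proved identifiability in several cases, including edge lengths in general position, and Lin [11] recently proved it for all trees without vertices of degree two. We know of no earlier result identifying a phylogeny from the law of its census.

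Several of our tools are borrowed. Recovering eigenvectors from pair distributions, and using their triple products, follows Allman, Ané and Rhodes [2]. Our induction on leaves is a form of the Horace method [1], and the passage to a Borel-fixed subspace is standard in the theory of generic initial ideals [7]. Taveira Blomenhofer and Casarotti [18] prove independence of tangent spaces for varieties invariant under a group acting irreducibly. Our models come with no such action, and Section 4 obtains one through a degeneration. The step from local to global identifiability rests on a theorem of Ax [4].

## 2. Definitions and results

### 2.1. Basic definitions

**Phylogenies.** A *shape* is an unlabeled, unrooted tree whose internal vertices have degree three. A shape with $n$ leaves has $2n-3$ edges. A *phylogeny* is a shape with weights $w_e>0$ on its edges. We write $w(P)$ for the weight of a path $P$. A *cherry* is a pair of adjacent pendant edges.

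**GTR model.** A *GTR rate matrix* $Q$ on $[r]$ has positive off-diagonal entries and zero row sums, and is reversible with respect to a distribution $\pi$. Put $d=r-1$. Its eigenvalues are $-\lambda_j$, normalized as in [14] so that
$$0=\lambda_0<1=\lambda_1\le\dots\le\lambda_d .$$
Let $z_0\equiv1,z_1,\dots,z_d$ be corresponding right eigenvectors, orthonormal in $L^2(\pi)$, and set
$$c_{ijk}=\sum_{s\in[r]}\pi_s\,z_i(s)z_j(s)z_k(s).$$
Note that $c_{0jk}=\mathbf 1\{j=k\}$. A site is generated by drawing the state of any one vertex from $\pi$ and applying $e^{w_eQ}$ along each edge, moving away from that vertex.

**Mixed model.** A *$\Theta$-mixture* consists of $Q$, of $\Theta$ phylogenies with $n$ leaves, and of positive frequencies $\nu_1,\dots,\nu_\Theta$ summing to one. A site evolves on phylogeny $\theta$ with probability $\nu_\theta$. Its *census* is $N=(N_s)_{s\in[r]}$, where $N_s$ counts the leaves in state $s$.

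**Definition 2.1 (Census identifiability).** Two mixtures are *equivalent* if they have the same rate matrix and, after reordering components, the same frequencies and isomorphic weighted trees. A $\Theta$-mixture is *census-identifiable* if it is equivalent to every mixture with at most $\Theta$ components that has the same census law.

The competing mixture may have any shapes, weights and GTR rate matrix.

### 2.2. Main results

**Assumption 1.** We have $r\ge3$, and:

1. $\lambda_1,\dots,\lambda_d$ are linearly independent over $\mathbb Q$;
2. $c_{ijk}\neq0$ for all $i,j,k\in[d]$.

Almost every GTR rate matrix with $r\ge3$ satisfies this assumption (Lemma 3.3). Symmetric models such as Jukes–Cantor do not.

**Theorem 1 (Tree identifiability).** *Let $Q$ satisfy Assumption 1. For every shape with $n\ge3$ leaves and Lebesgue-almost all weights, the resulting 1-mixture is census-identifiable.*

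**Theorem 2 (Mixture identifiability).** *Fix any $\Theta$ shapes with $n\ge3$ leaves, with repetitions allowed.*

1. *There is $c_r>0$, depending only on $r$, such that if $Q$ satisfies Assumption 1 and $\Theta\le c_rn^{r-2}$, then the mixture is census-identifiable for almost all weights and frequencies.*
2. *If $\Theta(2n-2)>\binom{n+r-1}{r-1}$, then, for any GTR rate matrix, the mixture fails to be census-identifiable for almost all weights and frequencies.*

Both bounds on $\Theta$ have order $n^{r-2}$. For $r=2$ and $n\ge4$, part (2) already applies to a single tree. In that case the shape can be lost as well.

**Theorem 3 (Two states).** *Let $r=2$ and $n\ge4$, and fix $Q$. Every shape has a nonempty open set of weights whose census laws also arise on every other shape with $n$ leaves.*

Finally, the polynomial sequence lengths of [14] do not survive shuffling. Recall that there are more than $2^n$ shapes when $n$ is large [15].

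**Theorem 4 (Sequence length).** *Fix a GTR rate matrix and $f>\frac12\log2$. There is $c>0$ such that the following holds for large $n$. Given an estimator based on at most $\exp(cn^{1/r})$ independent censuses, there are at most $2^{n/2}$ shapes that it recovers with probability at least $2/3$ for some choice of weights $w_e\ge f$.*

### 2.3. Proof overview

The census law is encoded by a homogeneous polynomial, or *form*, of degree $n$ in $r$ variables. Its coefficients are polynomials in the quantities $e^{-\lambda_jw_e}$, which we first treat as independent complex parameters.

*(Step 1)* By removing leaves one at a time, we show that this parametrization has full rank for a single tree; see Lemma 3.6.

*(Step 2)* We cut a large tree into 30 pieces. In the limit, its tangent vectors vanish to high order on many sets of codimension two. This forces the generic tangent space to avoid any given subspace of dimension less than a constant times $n^{r-1}$; see Lemma 4.2. Full rank for mixtures follows.

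*(Step 3)* By Ax's theorem, the weights of a competing mixture must be affine functions of the true weights; see Lemma 5.2.

*(Step 4)* We show that this affine map comes from isomorphisms of the trees; see Lemmas 5.3 and 5.4.

## 3. Main lemmas

Let $H_m$ be the space of complex forms of degree $m$ in $t_0,\dots,t_d$. *Generic* means outside a proper algebraic subset.

We repeatedly use the openness of linear independence. To prove that forms depending polynomially on parameters are generically independent, it suffices to check this at one parameter value, or in a limit after rescaling the forms. The same applies modulo a subspace whose dimension is preserved in the limit.

### 3.1. Useful lemmas

**Lemma 3.1 (Ax's theorem [4, Theorem 3]).** *Let $y_1,\dots,y_m$ be complex-valued analytic functions on a connected open subset of $\mathbb R^p$, linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has generic rank $\rho$, then*
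$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+\rho .$$

**Lemma 3.2 (Borel-fixed subspaces).** *Every nonempty, Zariski-closed, $GL_r$-invariant family of $p$-dimensional subspaces of $H_m$ has a member whose forms all have degree at most $(d!\,p)^{1/d}$ in $t_d$.*

*Proof.* A connected solvable algebraic group acting on a nonempty projective variety has a fixed point [5, Theorem 10.4]. So some member is stable under all invertible substitutions $t_j\mapsto\sum_{i\le j}g_{ij}t_i$. This member is spanned by monomials. If it contains $Mt_d^\kappa$, with $M$ a monomial free of $t_d$, then it contains $MH_\kappa$. Hence $p\ge\binom{\kappa+d}{d}\ge\kappa^d/d!$. ∎

**Lemma 3.3 (Typical rate matrices).** *For $r\ge3$, Assumption 1 holds for almost every GTR rate matrix.*

*Proof.* Almost every $Q$ has simple spectrum. Near such a $Q$, we may use as coordinates $\lambda_2,\dots,\lambda_d$ and the orthogonal matrix $U_{sj}=\sqrt{\pi_s}\,z_j(s)$. Condition (1) clearly holds almost everywhere.

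The orthogonal matrices with positive column $0$ form a manifold with two components, exchanged by negating another column. On this manifold
$$c_{ijk}=\sum_sU_{si}U_{sj}U_{sk}/U_{s0}$$
is analytic. For $i,j,k\geq 1$, it is unbounded near an orthogonal matrix with $U_{10}=0$, with $U_{s0}>0$ for $s>1$, and with $U_{1l}\ne0$ for $l\ge1$. So its zero set is null. ∎

### 3.2. The census polynomial

Let $T$ be a shape with $n\ge2$ leaves, and let $e_a$ be the edge at leaf $a$. Give each edge a vector $x_e=(x_{e,1},\dots,x_{e,d})\in\mathbb C^d$, and put $x_{e,0}=1$.

A *coloring* $\ell$ assigns to each edge a color in $\{0,\dots,d\}$. Let $c(\ell)$ be the product, over internal vertices, of $c_{ijk}$, where $i,j,k$ are the three incident colors. Define
$$Z_T(x)=\sum_\ell c(\ell)\prod_ex_{e,\ell(e)}\prod_{\text{leaves }a}t_{\ell(e_a)}\in H_n. \tag{1}$$

**Lemma 3.4 (Generating function).** *For any GTR rate matrix, if $x_{e,j}=e^{-\lambda_jw_e}$, then*
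$$Z_T(x)=\mathbb E\prod_{s\in[r]}\Big(\sum_jt_jz_j(s)\Big)^{N_s}.$$

*Proof.* Substitute $(e^{wQ})_{ss'}=\pi_{s'}\sum_je^{-\lambda_jw}z_j(s)z_j(s')$ on each edge and sum over the vertex states. An internal vertex contributes $c_{ijk}$. By orthonormality, a leaf contributes $t_{\ell(e_a)}$. ∎

Thus $Z_T$ is the generating function of the census after an invertible linear change of variables. From now through Section 5, Assumption 1 is in force. We record three properties of (1).

**(Z1)** If $c(\ell)\neq0$ and an edge has color $0$, then the other two edges at each of its internal endpoints have equal colors. So setting $x_e=0$ turns $Z_T$ into the product of the polynomials of the two trees left by deleting $e$. Here vertices of degree two are suppressed, parameters of merged edges are multiplied coordinatewise, and an isolated leaf contributes $t_0$. For a pendant edge $\beta$, we call the remaining shape $T-\beta$.

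**(Z2)** For $j\geq 1$, the coefficient of $t_0^{n-2}t_j^2$ is $\sum_P\prod_{e\in P}x_{e,j}$, summed over leaf-to-leaf paths.

**(Z3)** Distinct colorings give distinct monomials in $x$. Hence, for generic $x$, every $t_j^n$ occurs in $Z_T$. Moreover, two census polynomials with independent generic parameters are coprime. Indeed, restrict both to the variables $t_0,t_1$. Scaling all pendant parameters $x_{e,1}$ of one tree rescales $t_1$ in its polynomial, and a generic scaling makes the two sets of roots disjoint.

Let $D_{e,j}=x_{e,j}\,\partial/\partial x_{e,j}$ for $j\in[d]$. The *tangent space* is
$$\mathcal T(T)=\operatorname{span}\{Z_T,\ D_{e,j}Z_T: e\text{ an edge},\ j\in[d]\}\subseteq H_n .$$
It depends on $x$, and its dimension is at most $\Delta_n=1+d(2n-3)$.

### 3.3. Removing a leaf

Let $\{\alpha,\beta\}$ be a cherry and let $e$ be the third edge at its vertex. Write $a=x_\alpha$, $b=x_\beta$ and $k=x_e$. Then
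$$Z_T=\sum_{i,j,l=0}^dc_{ijl}\,a_ib_jk_l\,t_it_jB_l ,$$
where $B_l\in H_{n-2}$ is the sum over colorings of the branch beyond $e$, given that $e$ has color $l$. Put
$$Y_j=(D_{\alpha,j}-D_{\beta,j}-D_{e,j})Z_T .$$

**Lemma 3.5 (Cherries).** *Let $n\ge4$ and let $x$ be generic. Each of the following families of $2d$ forms is linearly independent modulo $t_0$:*

1. *$t_j^2B_0$ and $Y_j$, for $j\in[d]$;*
2. *$D_{\beta,j}Z_T$ and $Y_j$, for $j\in[d]$.*

*Proof.* Set $t_0=0$. The terms with $l=0$ cancel in $Y_j$, so $Y_j$ is linear in $(k_1,\dots,k_d)$. As $k\to0$, we have $D_{\beta,j}Z_T\to a_jb_jt_j^2B_0$. Thus (1) implies (2).

To prove (1), fix $m\in\{2,\dots,d\}$ and set all variables other than $t_1,t_m$ to zero. As in (Z3), both $t_1^{n-2}$ and $t_m^{n-2}$ occur in $B_0$.

We claim that $B_0$ and $B_1$ are generically independent for every branch with at least two leaves. For two leaves, $t_1t_m$ occurs in $B_1$ and not in $B_0$. For a larger branch, write
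$$B_l=\sum_{i,j}c_{ijl}\,x_{e',i}\,x_{e'',j}\,B'_iB''_j,$$
where the branch beyond $e'$ has at least two leaves, and $B''_j=t_j$ if $e''$ is pendant. Take $x_{e'}=(1,0,\dots,0)$ and $x_{e''}=(s,0,\dots,0)$. As $s\to\infty$,
$$s^{-1}(B_0,B_1)\longrightarrow B_1''\cdot(B_1',\ B_0'+c_{111}B_1').$$
Since $B''_1\neq0$, the claim follows by induction.

Let $\mathcal L$ be the space of binary quadratic forms $y$ such that
$$B_1y\in B_0\operatorname{span}(t_1^2,t_m^2).$$
It does not depend on $a,b$. Its dimension is at most one: otherwise $B_1$ would divide both $B_0t_1^2$ and $B_0t_m^2$, and hence $B_0$. Also $t_1t_m\notin\mathcal L$, as one sees by comparing the coefficients of $t_1^n$ and $t_m^n$.

Now take $k=(1,0,\dots,0)$, and suppose that $\sum_j\gamma_jt_j^2B_0+\sum_j\eta_jY_j=0$. In the variables $t_1,t_m$, this reads $B_0(\gamma_1t_1^2+\gamma_mt_m^2)=B_1y$, where
$$y=\eta_1\big(c_{111}a_1b_1t_1^2+c_{1mm}a_mb_mt_m^2\big)+c_{11m}\big(\eta_ma_1b_m+(2\eta_1-\eta_m)a_mb_1\big)t_1t_m .$$
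So $y\in\mathcal L$. Since $\dim\mathcal L\le1$ and the ratio $a_1b_1/(a_mb_m)$ is generic, we get $\eta_1=0$. Then $y$ is a multiple of $t_1t_m$, so $y=0$. As $a_1b_m\ne a_mb_1$, this gives $\eta_m=\gamma_1=\gamma_m=0$. This holds for every $m$. ∎

**Lemma 3.6 (Full rank).** *For $n\ge2$ and generic $x$, we have $\dim\mathcal T(T)=\Delta_n$. Moreover, let $n\ge3$, replace $b$ by $\varepsilon b$, and let $W$ be the limit of $\mathcal T(T)$ in the Grassmannian as $\varepsilon\to0$. Then every form in $W$ divisible by $t_0$ lies in $t_0\mathcal T(T-\beta)$.*

*Proof.* For $n=2$, we have $Z_T=t_0^2+\sum_{j\geq 1}x_jt_j^2$ and $\mathcal T(T)=\operatorname{span}(t_0^2,\dots,t_d^2)$.

For $n=3$,
$$Z_T=t_0^3+t_0\sum_{j\ge1}(a_jb_j+a_jk_j+b_jk_j)t_j^2+\sum_{i,j,l\ge1}c_{ijl}a_ib_jk_lt_it_jt_l .$$
Suppose $\sigma Z_T+\delta Z_T=0$, where $\delta$ is a directional derivative in $(a,b,k)$. The coefficient of $t_0^3$ gives $\sigma=0$. Up to fixed nonzero factors, the coefficients of the last sum are those of
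$$\Big(\sum_{i\geq1} a_it_i\Big)\Big(\sum_{i\geq1} b_it_i\Big)\Big(\sum_{i\geq1} k_it_i\Big).$$
The three factors are pairwise coprime. Hence $(\delta a,\delta b,\delta k)=(\sigma_1a,\sigma_2b,\sigma_3k)$ with $\sigma_1+\sigma_2+\sigma_3=0$. The middle sum then gives $\sigma_1/a_j+\sigma_2/b_j+\sigma_3/k_j=0$ for $j=1,2$. Generically these three equations force $\delta=0$.

The second assertion holds for $n=3$ because $W$ lies in the sum of $t_0\operatorname{span}(t_0^2,\dots,t_d^2)$ and the cubics free of $t_0$.

For $n\ge4$ we use induction. By (Z1), the forms $Z_T$ and $D_{e',j}Z_T$, for $e'\ne\alpha,\beta$, converge to a basis of $t_0\mathcal T(T-\beta)$. The remaining generators may be taken to be $\varepsilon^{-1}D_{\beta,j}Z_T$ and $\varepsilon^{-1}Y_j$. These converge, again by (Z1). Modulo $t_0$ they do not depend on $\varepsilon$, and they are independent by Lemma 3.5(2). Both assertions follow. ∎

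### 3.4. Cutting an edge

Let $e$ be an internal edge of $T$. Deleting it leaves shapes $T_1,T_2$, with $n_1,n_2$ leaves and polynomials $Z_1,Z_2$. The $3d$ *cross forms* of $e$ are
$$D_{e,j}Z_T\qquad\text{and}\qquad(D_{e',j}-D_{e'',j})Z_T,\qquad j\in[d],$$
where $e',e''$ are the other two edges at either endpoint of $e$. By (Z1), only colorings with $\ell(e)\ne0$ contribute to them.

**Lemma 3.7 (Cross forms).** *If $n_1\ge2$, $n_2\ge3$ and $x$ is generic, then the cross forms are linearly independent modulo $Z_2\mathcal T(T_1)+Z_1H_{n_2}$.*

*Proof.* We induct on $n_1$.

Suppose $n_1=2$, so that the first side is a cherry $\{\alpha,\beta\}$. Then $Z_1=t_0^2+\sum_{j\geq1} a_jb_jt_j^2$ and $Z_2=B_0$. It suffices to show that the cross forms and the $d$ forms $t_j^2B_0$ are independent modulo $Z_1$.

If $n_2>3$, set to zero the parameters of one edge of a cherry on the second side. Our $4d$ forms become $t_0$ times those of a smaller shape, and $t_0$ is coprime to $Z_1$. So we may assume $n_2=3$. The far endpoint of $e$ then carries a pendant edge $\alpha'$ and an internal edge $e'$. After an invertible linear change, the cross forms are
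$$Y_j,\qquad D_{e,j}Z_T,\qquad(D_{\alpha',j}-D_{e,j}-D_{e',j})Z_T .$$

Replace $b$ by $\varepsilon b$ and let $\varepsilon\to0$, so that $Z_1\to t_0^2$. By Lemma 3.5(1), the forms $t_j^2B_0$ and the limits of $\varepsilon^{-1}Y_j$ are independent modulo $t_0$. The other $2d$ forms converge to $t_0$ times the family of Lemma 3.5(2) for the four-leaf shape $T-\beta$. There the cherry consists of $\alpha'$ and the edge obtained by merging $\alpha$ with $e$. Hence all $4d$ limits are independent modulo $t_0^2$, as required.

Now let $n_1\ge3$. Choose a cherry $\{\alpha,\beta\}$ of $T$ on the first side, and again scale $b$ to zero. The cross forms converge to $t_0$ times those of $T-\beta$. Also $Z_1\to t_0Z_{T_1-\beta}$, and $\mathcal T(T_1)$ converges to the space $W$ of Lemma 3.6. By coprimality, the two summands of $Z_2\mathcal T(T_1)+Z_1H_{n_2}$ meet in exactly a line, both before and in the limit. So the dimension of the sum is preserved.

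Suppose a combination $Y$ of the cross forms of $T-\beta$ satisfies
$$t_0Y=Z_2F+t_0Z_{T_1-\beta}R,\qquad F\in W,\ R\in H_{n_2}.$$
Then $t_0$ divides $F$, so $F\in t_0\mathcal T(T_1-\beta)$ by Lemma 3.6. After dividing by $t_0$, the induction hypothesis shows that the combination is trivial. ∎

## 4. Separating the components

In this section we extend Lemma 3.6 to mixtures. We write $(F,G)$ for the ideal generated by $F$ and $G$.

**Lemma 4.1 (Large pieces).** *Let $n\ge4000$. Every shape has 29 pairwise nonadjacent edges whose removal leaves 30 pieces, each with at least $m=\lfloor n/180\rfloor$ of the leaves.*

*Proof.* Root the shape at a leaf. Repeatedly cut a lowest edge that has at least $m$ remaining leaves below it. Each cut removes fewer than $2m$ leaves, so we can make 87 cuts and still have at least $m$ leaves left. The edges of a shape can be partitioned into three matchings, so 29 of the cut edges are pairwise nonadjacent. Keep only these cuts. ∎

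**Lemma 4.2 (Avoidance).** *Let $T$ have $n\ge4000$ leaves, and let $S\subseteq H_n$ be a subspace with $\dim S<(n/1000)^d/d!$. Then $\mathcal T(T)\cap S=\{0\}$ for generic $x$.*

*Proof.* Suppose not. Then $S$ meets every $\Delta_n$-dimensional space $\mathcal T(T)$ nontrivially, and hence also every limit of such spaces.

*Cutting.* Take the edges of Lemma 4.1. Let $T_g$ and $Z_g$, for $g\in[30]$, be the shapes and polynomials of the pieces. The cut edges join the pieces into a tree. Call two distinct pieces *distant* if no cut edge joins them. There are $\binom{30}2-29=406$ distant pairs.

The space $\mathcal T(T)$ is spanned by $Z_T$, the cross forms of the cut edges, and the forms $D_{e,j}Z_T$ for one representative $e$ of each edge of each $T_g$. These are $\Delta_n$ forms in all. Start from generic $x$, multiply the parameters of all cut edges by $\varepsilon$, and divide the cross forms by $\varepsilon$. As $\varepsilon\to0$, the generators converge to
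$$\prod_iZ_i,\qquad(D_{e,j}Z_g)\prod_{i\ne g}Z_i,\qquad X\prod_{i\ne g,h}Z_i. \tag{2}$$
In the last expression, $g,h$ are joined by a cut edge, and $X$ ranges over the cross forms of that edge in the shape formed by these two pieces.

The forms (2) are independent. To see this, take a linear relation among them. Let $g$ be a leaf of the tree of pieces, with neighbor $h$. Reducing modulo $Z_g$ and using (Z3) shows that $Z_g$ divides $FZ_h+Y$. Here $F$ is the combination of the $D_{e,j}Z_g$ in the relation, and $Y$ is the combination of the cross forms between $g$ and $h$. By Lemma 3.7, the combination $Y$ is trivial. Then $Z_g$ divides $F$, so $F$ is trivial by Lemma 3.6. Divide the relation by $Z_g$ and repeat. Lemma 3.6 handles the last piece.

So the forms (2) span a limit of tangent spaces. Each of them is divisible by $Z_g$ or $Z_h$ whenever $g,h$ are distant. Therefore
$$S\cap\bigcap_{g,h\text{ distant}}(Z_g,Z_h)\ne\{0\}. \tag{3}$$
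For coprime $Z_g,Z_h$, the dimension of $(Z_g,Z_h)\cap H_n$ depends only on their degrees. By continuity, (3) holds for all parameters at which the $Z_g$ are pairwise coprime.

*Pairing leaves.* Suppose $T_g$ has an even number of leaves. The edges with an odd number of leaves on each side form vertex-disjoint paths pairing all the leaves. If the number of leaves is odd, apply this to $T_g-\beta$, with $\beta$ in a cherry, and then restore $\beta$. This turns one path into a three-leaf tree.

Set all parameters off these subgraphs to zero. Give every path in $T_g$ the same generic polynomial $L_g(t_0^2,\dots,t_d^2)$, where $L_g$ is linear, and give the three-leaf trees generic parameters. By (Z3), the $Z_g$ remain pairwise coprime. Moreover, $Z_g$ is divisible by $L_g(t_0^2,\dots,t_d^2)^\mu$, where
$$\mu=\lfloor n/360\rfloor-1 .$$

Decompose each form by the parities of its exponents:
$$F=\sum_{\sigma\in\{0,1\}^r}t^\sigma F_\sigma(t_0^2,\dots,t_d^2).$$
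Let $S_\sigma=\{F_\sigma:F\in S\}$. If $F$ lies in the intersection (3), then every $F_\sigma$ lies in $(L_g^\mu,L_h^\mu)\subseteq(L_g,L_h)^\mu$ for distant $g,h$. Hence, for some $\sigma$,
$$S_\sigma\cap\bigcap_{g,h\text{ distant}}(L_g,L_h)^\mu\ne\{0\}. \tag{4}$$
The tuples of pairwise nonproportional linear forms make up an irreducible variety, on which (4) is a closed condition. So a single $\sigma$ satisfies (4) for all such tuples.

*Counting degrees.* Consider the subspaces with the same dimension and degree as $S_\sigma$ that satisfy (4) for all such tuples. They form a nonempty, closed, $GL_r$-invariant family. By Lemma 3.2, it has a member $S^*$ whose forms have degree less than $n/1000$ in $t_d$.

Take $L_g=t_d+M_g$, with $M_g$ a generic linear form in $t_0,\dots,t_{d-1}$. Since $d\ge2$, the differences $M_h-M_g$ belonging to different pairs are nonproportional. Let $F\in S^*$ be a nonzero form given by (4). Let $\kappa<n/1000$ be its degree in $t_d$, and let $\varphi$ be the coefficient of $t_d^\kappa$.

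For distant $g,h$, use the coordinates $t_0,\dots,t_{d-1},L_g$. The coefficient of $L_g^\kappa$ in $F$ is still $\varphi$, and $F\in(L_g,M_h-M_g)^\mu$. So $(M_h-M_g)^{\mu-\kappa}$ divides $\varphi$. It follows that
$$\frac n2\ge\deg\varphi\ge406\Big(\frac n{360}-2-\frac n{1000}\Big),$$
which is false for $n\ge4000$. ∎

For shapes $T_1,\dots,T_\Theta$ with $n$ leaves, define
$$\Phi(\nu,x)=\sum_\theta\nu_\theta Z_{T_\theta}(x_\theta),\qquad(\nu,x)\in(\mathbb C^*)^{\Theta\Delta_n},$$
where $x_\theta$ collects the edge parameters of $T_\theta$.

**Lemma 4.3 (Full rank for mixtures).** *Let $c_r=(2d\cdot d!\cdot4000^d)^{-1}$. If $\Theta=1$ or $\Theta\le c_rn^{r-2}$, then the differential of $\Phi$ is generically injective.*

*Proof.* The case $\Theta=1$ is Lemma 3.6. Otherwise $n\ge4000$ and $\Theta\Delta_n\le2dn\Theta<(n/1000)^d/d!$. Choose $x_1,x_2,\dots$ in turn, applying Lemma 4.2 to the sum of the preceding tangent spaces. The resulting sum is direct and has dimension $\Theta\Delta_n$. ∎

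## 5. From local to global identifiability

Fix shapes with $n\ge3$ leaves for which the differential of $\Phi$ is generically injective. Call $(\nu,w)$ *bad* if the mixture is not census-identifiable. Throughout this section we suppose, for a contradiction, that the bad set is not null. By homogeneity we may let $\nu$ range over $(0,\infty)^\Theta$.

Write $x(w)_{e,j}=e^{-\lambda_jw_e}$, where $e$ ranges over the edges of all components. By Assumption 1(1), the functions $\nu_\theta$ and $x(w)_{e,j}$ are algebraically independent. We use repeatedly that an analytic function vanishing on a non-null subset of a connected open set vanishes identically.

### 5.1. An analytic family of competitors

**Lemma 5.1 (Competitors).** *There are shapes $T'_1,\dots,T'_\Theta$ with associated map $\Phi'$, an open box $\Omega$ of values $(\nu,w)$, and complex-valued analytic functions $\nu'_\tau,u_{e,j}$ on $\Omega$ such that:*

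1. *$\Phi'(\nu',e^{-u})=\Phi(\nu,x(w))$, and the differential of $\Phi'$ is injective at $(\nu',e^{-u})$;*
2. *the functions $e^{-u_{e,j}}$ are algebraically independent, and each is algebraic over $\mathbb C(\nu,x(w))$;*
3. *at each point of a non-null set $\Omega_0\subseteq\Omega$, there is an inequivalent mixture with the same census law, with shapes $T'_\tau$, frequencies $\nu'$ and weights $w'$, whose rate matrix satisfies $Q'z_j=-\lambda_j'z_j$, $\lambda'_1=1$ and $u_{e,j}=\lambda'_jw'_e$.*

*Proof.* The census law determines $\pi=\mathbb EN/n$. It also determines the joint law of the states at two distinct uniformly chosen leaves. That law is $\operatorname{diag}(\pi)\psi(Q)$, where $\psi(s)$ is a weighted average of the functions $e^{sw(P)}$. Since $\psi$ is strictly increasing, any competing $Q'$ has the same eigenvectors as $Q$, in the same order. So every competitor is described by (1) with the same constants $c_{ijk}$.

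There are finitely many lists of at most $\Theta$ shapes. Hence one list, with map $\Phi'$, supplies competitors for a non-null set of bad points. The corresponding points $(\nu,x(w))$ are Zariski dense. So the closure $V$ of the image of $\Phi$ is contained in the closure $V'$ of the image of $\Phi'$. Both are irreducible, and $\dim V=\Theta\Delta_n\ge\dim V'$. Therefore $V=V'$, and the list has exactly $\Theta$ shapes.

Now $\Phi'$ is a dominant map between irreducible complex varieties of equal dimension. It is therefore a finite unramified covering over a smooth, dense, Zariski-open set $V^\circ\subseteq V$. Almost every $(\nu,w)$ is mapped into $V^\circ$. Cover these points by countably many boxes on which all inverse branches of $\Phi'$ are analytic. Each branch has countably many analytic logarithms. Some box, branch and logarithm must account for a non-null set of bad points. This gives (1) and (3).

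The coefficients of $\Phi(\nu,x(w))$ generate a subfield of $\mathbb C(\nu,x(w))$ of transcendence degree $\Theta\Delta_n$. By (1), this field lies in $\mathbb C(\nu',e^{-u})$, which has only $\Theta\Delta_n$ generators. This gives (2). ∎

**Lemma 5.2 (Affine dependence).** *Each $u_{e,j}$ is an affine function of $w$ alone.*

*Proof.* The functions $\log\nu_\theta$ and $\lambda_jw_e$ are linearly independent over $\mathbb Q$ modulo constants. Choose a maximal list $y_1,\dots,y_p$ of entries of $u$ that can be added while preserving this property. Viewing $u=(u_{e,j})$ as a matrix, we have
$$u=A(w)+\sum_\theta(\log\nu_\theta)K_\theta+\sum_{i=1}^py_iK'_i, \tag{5}$$
where $A$ is affine, the matrices $K_\theta,K'_i$ are rational, and every $K_i'$ is nonzero.

Apply Lemma 3.1 to these $\Theta\Delta_n+p$ functions. Their Jacobian has rank $\rho=\dim\Omega$. By Lemma 5.1(2), they and their exponentials are algebraic over
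$$\mathbb C\big(\nu,\ x(w),\ \log\nu,\ w,\ y_1,\dots,y_p\big).$$
This field is given by $\Theta\Delta_n+\rho+p$ generators, so Lemma 3.1 forces them to be algebraically independent. In particular, $w$, $\log\nu$ and $y$ are algebraically independent.

On $\Omega_0$, the matrix $u$ has rank one. So its $2\times2$ minors vanish on $\Omega$. By algebraic independence, they vanish as polynomials in the quantities $w,\log\nu,y$ of (5). Consequently, if $K$ is one of the rational matrices in (5), then $u+sK$ has rank at most one on $\Omega$ for every $s\in\mathbb C$.

Suppose $K\ne0$. Then $K=\xi\zeta^{\mathsf T}$ for rational vectors $\xi,\zeta$. At each point of $\Omega$, either all columns of $u$ are multiples of $\xi$, or all rows are multiples of $\zeta^{\mathsf T}$. By analyticity, one of these alternatives holds throughout $\Omega$. As $u$ has at least two rows and two columns, its entries satisfy a nontrivial rational linear relation. This contradicts the algebraic independence of the $e^{-u_{e,j}}$.

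Hence $p=0$ and every $K_\theta$ is zero. ∎

### 5.2. Matching the trees

Let $w_\theta$ and $u_\tau$ denote the parts of $w$ and $u$ belonging to $T_\theta$ and $T'_\tau$. Write $Z_\theta$ and $Z'_\tau$ for the corresponding polynomials.

**Lemma 5.3 (Matching components).** *After reordering the competitor, $u_\theta$ depends only on $w_\theta$, and $Z'_\theta=Z_\theta$ and $\nu'_\theta=\nu_\theta$ for all $\theta$.*

*Proof.* Differentiate $\sum\nu_\theta Z_\theta=\sum\nu'_\tau Z'_\tau$ in $\nu_\theta$. By Lemma 5.2,
$$Z_\theta=\sum_\tau m_{\theta\tau}Z'_\tau,\qquad m_{\theta\tau}=\partial\nu'_\tau/\partial\nu_\theta .$$
Let $\partial$ be the derivative in an edge weight of a component other than $\theta$. Then
$$0=\sum_\tau(\partial m_{\theta\tau})Z'_\tau-\sum_\tau\sum_{e\in T'_\tau,\,j}m_{\theta\tau}(\partial u_{e,j})D_{e,j}Z'_\tau .$$
The forms $Z'_\tau$ and $D_{e,j}Z'_\tau$ are independent by Lemma 5.1(1), and the $\partial u_{e,j}$ are constants. So, unless $m_{\theta\tau}\equiv0$, the function $u_\tau$ depends only on $w_\theta$.

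By Lemma 5.1(2), $u_\tau$ is not constant. Thus each $\tau$ has at most one $\theta$ with $m_{\theta\tau}\not\equiv0$, while each $\theta$ has at least one such $\tau$. After reordering, $Z_\theta=m_{\theta\theta}Z'_\theta$. The coefficient of $t_0^n$ gives $m_{\theta\theta}=1$, and independence gives $\nu'=\nu$. ∎

**Lemma 5.4 (Matching edges).** *At each point of $\Omega_0$, we have $Q'=Q$, and matched components are isomorphic weighted trees.*

*Proof.* Fix a component and drop its index. The identity
$$Z_T(x(w))=Z_{T'}(e^{-u(w)}) \tag{6}$$
extends analytically to all real $w$. Write $u_j(P')=\sum_{e\in P'}u_{e,j}$. By (Z2),
$$\sum_Pe^{-\lambda_jw(P)}=\sum_{P'}e^{-u_j(P')}.$$
Each side has $\binom n2$ terms, and the exponents on the left are distinct linear forms. By linear independence of exponentials, the terms match bijectively. Matched exponents differ by a constant in $2\pi i\mathbb Z$, which is zero because $u$ is real on $\Omega_0$. So, for each $j$, there is a matching of paths with
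$$u_j(P')=\lambda_jw(P). \tag{7}$$
Summing over paths gives $\lambda'_j\sum_{P'}w'(P')=\lambda_j\sum_Pw(P)$ on $\Omega_0$. Since $\lambda_1'=\lambda_1$, we get $\lambda'=\lambda$, and hence $Q'=Q$.

In any shape, each edge weight is a rational linear combination of the leaf-to-leaf path weights. So (7) with $j=1$ gives $w'=Bw$ on $\Omega_0$ for a fixed invertible rational matrix $B$. Therefore $u_{e,j}=\lambda_j(Bw)_e$ identically.

Let $J$ be any set of edges of $T'$. Color $J$ with $2$ and all other edges with $1$. By Assumption 1(2), this coloring contributes a nonzero term to the right side of (6). No other coloring of $T'$ has the same exponent, because $B$ is invertible. So some coloring $\ell$ of $T$ has the same exponent and the same monomial in $t$. Comparing the rational coefficients of $\lambda_2$ in the exponents yields
$$B^{\mathsf T}\mathbf 1_J=\mathbf 1_{\{\ell=2\}} .$$

Thus $B^{\mathsf T}$ maps every $0/1$ vector to a $0/1$ vector. Its columns are then nonzero $0/1$ vectors with disjoint supports, so $B$ is a permutation matrix. Taking $|J|=1$ and comparing the exponents of $t_2$ shows that $B$ matches pendant edges with pendant edges.

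This defines a bijection between the leaves. By (7), $B$ matches leaf-to-leaf paths, and such a path is determined by its two pendant edges. So the bijection preserves distances. Since a weighted tree is determined by its leaf metric, the two trees are isomorphic. ∎

## 6. Proof of main theorems

*Proof of Theorems 1 and 2(1).* By Lemma 4.3, Section 5 applies. If the bad set were not null, Lemmas 5.3 and 5.4 would show that the competitors on $\Omega_0$ are equivalent to the true mixtures. This contradicts Lemma 5.1(3). ∎

*Proof of Theorem 2(2).* The parameter space has dimension $\Theta(2n-2)-1$, and census laws lie in a simplex of dimension $\binom{n+r-1}{r-1}-1$. The analytic map between them has constant rank on an open set of full measure. Every point of that set lies on a fiber of positive dimension, whereas only finitely many parameter values are equivalent to it. ∎

*Proof of Theorem 3.* Put $m_k=\sum_s\pi_sz_1(s)^k$ and $I=\{k\in[n]:m_k\ne0\}$. Up to sign, $z_1$ takes values $y>0$ and $-1/y$, and
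$$m_k=\frac{y^k+(-1)^ky^{2-k}}{1+y^2}.$$
So $m_k=0$ only if $k=1$, or if $k$ is odd and $\pi$ is uniform. In these cases the coefficient of $t_0^{n-k}t_1^k$ vanishes for every phylogeny, by stationarity or by symmetry of the two states. Hence the coefficients indexed by $I$ determine the census law.

Set all internal weights to zero. On every shape, the $k$th coefficient becomes $m_k$ times the $k$th elementary symmetric polynomial of the pendant parameters. Fix distinct positive pendant weights. There the map from pendant weights to $\mathbb R^I$ is a submersion. By the implicit function theorem, a common neighborhood of its value is attained on every shape with small positive internal weights. The preimages of this neighborhood are the required open sets. ∎

*Proof of Theorem 4.* Constants depend only on $Q$ and $f$. Identify the census with $(N_1,\dots,N_d)$, and let $L\ge1$.

*Concentration.* Root the tree at a leaf and reveal the states from the root downward. Let $n_h(v)$ be the number of leaves $h$ levels below $v$. Since $|(e^{wQ})_{ss'}-\pi_{s'}|\le Ce^{-w}$, revealing $v$ changes the conditional mean of $N_s$ by at most
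$$b_v=2C\sum_{h\ge0}e^{-fh}n_h(v).$$
We have $\sum_vn_h(v)^2\le2^hn$ and $\sqrt2e^{-f}<1$. So Minkowski's inequality gives $\sum_vb_v^2=O(n)$. By the Azuma–Hoeffding inequality, the census lies in a fixed box of integer side $M=O(\sqrt{nL})$, except with probability $2de^{-L}$. The box does not depend on the phylogeny.

*Smoothness.* Given the internal states, the leaves are independent, and each takes every state with probability bounded away from zero. Hence
$$|\mathbb Ee^{i\xi\cdot N}|\le e^{-c_1n|\xi|^2},\qquad\xi\in[-\pi,\pi]^d .$$
So all Fourier coefficients of $N$ modulo $M$ have modulus at most $e^{-L}$, apart from a fixed set of $O(L^d)$ frequencies.

*Counting.* Round the remaining coefficients to a grid of mesh $e^{-L}$. This divides all phylogenies with weights at least $f$ into at most $\exp(C'L^r)$ classes. By Fourier inversion and the concentration bound, two census laws in one class are at total variation distance $O(M^de^{-L})$.

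Choose $L=c_2n^{1/r}$, with $c_2$ so small that there are at most $2^{n/2}$ classes. For large $n$, the distance within a class is at most $e^{-L/2}$. Samples of size at most $e^{L/2}/4$ from two such laws are then at distance at most $1/4$. So no estimator succeeds with probability $2/3$ on two phylogenies of different shapes in the same class. Taking $c=c_2/3$ completes the proof. ∎

## 7. Concluding remarks

Our results leave several questions open.

- *Special rate matrices.* Assumption 1 excludes the Jukes–Cantor, Kimura and HKY models. We do not know whether Theorem 1 holds for them when $n$ is large.
- *Special branch lengths.* The exceptional null set is not explicit. In particular, the theorems say nothing about equal branch lengths or molecular clocks.
- *Reconstruction.* The proof gives no estimator. It would be interesting to find an upper bound on the sequence length to set against Theorem 4.
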